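# Robust Stochastic Learning under Data Heterogeneity: A Squared Slowdown and an Intact Linear Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $(G,B)$-gradient dissimilarity, the guarantee for robust distributed gradient descent slows down by a factor $\gamma=1-\kappa B^2$, where $\kappa=f/(n-2f)$ and $f$ of the $n$ workers are Byzantine. Allouah, Guerraoui, Gupta, Pinot and Rizk asked what becomes of this slowdown when gradients are stochastic. We answer for smooth non-convex losses. Reaching gradient norm $\varepsilon$ requires as many rounds as a fault-free system of $n$ workers needs to reach $\rho=(\gamma\varepsilon^2-\kappa G^2)^{1/2}$. In the noise-dominated regime, the slowdown is therefore squared.

We match this lower bound, up to an additive cost independent of the smoothness and of the initial gap, all the way to the breakdown point and the exact error floor. In particular, a constant fraction of Byzantine workers does not destroy the linear speedup in $n$. The factor $f/n+1/n$ in the leading term of existing rates, known to be optimal for aggregator-based methods, can be replaced by $1/n$.

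## 1 Introduction

A main reason to distribute stochastic optimization is that $n$ workers divide the gradient variance by $n$. This *linear speedup* relies on averaging, which a single Byzantine worker can corrupt. Robust methods replace the average by a resistant aggregate, and their guarantees pay for this twice. They stop improving with $n$ once the Byzantine fraction is fixed [2, 11, 12, 15]. On heterogeneous data, they also deteriorate as that fraction approaches the breakdown point [1].

We show that the first price can be avoided and that the second cannot.

### 1.1 Robust stochastic learning under heterogeneity

A server communicates with $n$ workers. An unknown, fixed set $\mathcal H$ of $h=n-f$ workers is honest, where $1\le f<n/2$. Each $i\in\mathcal H$ has a differentiable loss $\mathcal L_i$. The server seeks an approximate stationary point of $\mathcal L_{\mathcal H}=\frac1h\sum_{i\in\mathcal H}\mathcal L_i$.

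**Assumption 1 ($(G,B)$-gradient dissimilarity).** For every $\theta$,
$$V(\theta):=\frac1h\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\|^2\le G^2+B^2\|\nabla\mathcal L_{\mathcal H}(\theta)\|^2 .$$

We write
$$\kappa=\frac f{n-2f},\qquad \gamma=1-\kappa B^2,\qquad \varepsilon_*^2=\frac{\kappa G^2}{\gamma}.$$

Allouah et al. [1] proved that robustness requires $f/n<1/(2+B^2)$. This is the condition $\gamma>0$, which we assume throughout. They also proved that a squared gradient norm of $\varepsilon_*^2/4$ is unavoidable. For an $L$-smooth loss with initial gap $\Delta$, exact gradients and an optimal aggregation rule, their upper bound is
$$\frac1T\sum_{t<T}\|\nabla\mathcal L_{\mathcal H}(\theta_t)\|^2\le\varepsilon_*^2+\frac{2L\Delta}{\gamma T}.\tag{1}$$
They left open whether the factor $\gamma$ in the last term is necessary, and how it behaves with stochastic gradients.

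### 1.2 Our contributions

Let $\sigma^2$ bound the variance of the stochastic gradients. For a target gradient norm $\varepsilon>\varepsilon_*$, put
$$\beta=1-\frac{\varepsilon_*^2}{\varepsilon^2},\qquad \rho^2=\gamma\varepsilon^2-\kappa G^2=\beta\gamma\varepsilon^2,\qquad \mathcal T(\rho)=\frac{L\Delta}{\rho^2}+\frac{L\Delta\sigma^2}{n\rho^4}.$$
Up to constants, $\mathcal T(\rho)$ is the number of rounds that $n$ fault-free workers need to reach gradient norm $\rho$.

**Squared slowdown.** Every robust algorithm needs $\Omega(\mathcal T(\rho))$ rounds. The noise term is thus multiplied by at least $\gamma^{-2}$. This covers randomized algorithms that remember every message and its sender.

**Linear speedup.** We give an algorithm that uses $O(\mathcal T(\rho)+T_0)$ rounds, where $T_0$ does not depend on $L$ or $\Delta$. When $f\le n/3$ and $\beta,\gamma$ are bounded away from zero, our bounds determine the complexity to be
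$$\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\sigma^2}{n\varepsilon^4}+\frac fn\cdot\frac{\sigma^2}{\varepsilon^2},$$
up to constants and a factor $\log^3n$ on the last term. The best previous bounds have $\frac fn\cdot\frac{L\Delta\sigma^2}{\varepsilon^4}$ in place of that term.

**Proof techniques.** The lower bound is a reduction from fault-free optimization. While the gradient of a hard function stays large, the term $B^2\|\nabla\mathcal L_{\mathcal H}\|^2$ permits extra disagreement between workers. We spend this allowance on an unrelated coordinate, where it is amplified by $1/\gamma$.

For the upper bound, the server learns a weighted average of cheap gradients that imitates an expensive robust estimate. The expensive estimate is computed only in occasional random audits. The imitation preserves the coefficient $\kappa$, so neither the breakdown point nor the error floor moves.

### 1.3 Paper outline

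Section 2 specifies the model. Section 3 explains why existing rates lose the speedup. Sections 4 and 5 give the lower and upper bounds. Complete proofs are in Appendices A–C.

## 2 Formal definitions

As in [1], we impose smoothness only on the global honest loss.

**Assumption 2 (Smoothness).** The gradient of $\mathcal L_{\mathcal H}$ is $L$-Lipschitz, and $\mathcal L_{\mathcal H}(0)-\inf\mathcal L_{\mathcal H}\le\Delta$.

In each *round*, the server broadcasts a point $\theta$ and receives one vector from each worker.

**Assumption 3 (Noise).** The reply of honest worker $i$ is computed from a fresh sample, independent of everything else. It has mean $\nabla\mathcal L_i(\theta)$, and its expected squared distance to this mean is at most $\sigma^2$.

Byzantine workers may collude. They know the losses, the algorithm, the whole past and the current honest replies. They do not know the server's coins before these are used. The server knows $n,f,G,B,L,\Delta,\sigma$ and the sender of each reply.

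**Definition 1 (Round complexity).** $T^*(\varepsilon)$ is the least $T\ge1$ such that some randomized algorithm, using at most $T$ rounds, outputs $\hat\theta$ with
$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|\le\varepsilon$$
in every dimension, on every instance satisfying Assumptions 1–3, and against every Byzantine strategy.

Here $\varepsilon$ bounds the norm, as in [4, 15], whereas in [1] it bounds the squared norm. The letters $c,C$ denote positive absolute constants.

## 3 The cost of robust estimation at every step

For $B=0$, the best known complexity for getting within $\varepsilon$ of an error floor $O(\sqrt\kappa G)$ is, up to logarithms,
$$\frac{L\Delta}{\varepsilon^2}+\Big(\kappa+\frac1n\Big)\frac{L\Delta\sigma^2}{\varepsilon^4}.\tag{2}$$
The leading term is due to [2, 12], and Shi et al. [15] obtain (2) without further terms. One can read (2) as $L\Delta/\varepsilon^2$ descent steps, each paying $(\kappa+1/n)\sigma^2/\varepsilon^2$ rounds for a robust gradient estimate. Such a payment must be made at least once.

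**Proposition 1.** *If $L\Delta\ge5\varepsilon^2$, then*
$$T^*(\varepsilon)\ge\frac{\sigma^2}{324\,n\,\varepsilon^2}\max\Big\{\frac{\min\{f,\,n-2f\}}{\gamma},\ \frac1{\gamma^2}\Big\}.$$
*The bound holds already for one-dimensional strongly convex quadratics with a common honest minimizer.*

The proof, in Appendix A, lets Byzantine workers imitate rare large values of the noise, a device also used in [11]. It remains to decide whether the payment must be repeated at every step. Theorem 2 shows that it need not be.

## 4 Fundamental limits with stochastic gradients

**Theorem 1.** *If $\varepsilon>\varepsilon_*$ and $L\Delta\ge C\varepsilon^2$, then*
$$T^*(\varepsilon)\ge c\left(\frac{L\Delta}{\gamma(\varepsilon^2-\varepsilon_*^2)}+\frac{L\Delta\sigma^2}{n\,\gamma^2(\varepsilon^2-\varepsilon_*^2)^2}\right)=c\,\mathcal T(\rho).$$
*This holds even if the Byzantine workers only report stochastic gradients of fixed losses.*

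*Sketch of proof.* Take a function $F$ that is hard without faults, add a coordinate $s$, and consider
$$\mathcal L^\pm(s,u)=\frac{(Ls\mp R)^2}{2L}+F(u).$$
One group of $f$ workers supports $\mathcal L^+$, another supports $\mathcal L^-$, and the remaining workers are neutral. Wherever $\|\nabla F\|\gtrsim\rho$, both explanations satisfy Assumption 1 with an $R$ so large that no point is $\varepsilon$-stationary for both.

Near the stationary points of $F$, this much disagreement violates Assumption 1. We reduce it there by a cutoff in the local losses that leaves their average unchanged. The server learns nothing about the sign until it finds such a point, so it must solve the fault-free problem at accuracy $O(\rho)$. Appendix B gives the full proof. ∎

**The floor.** The same instance with $F=0$ and $R=\varepsilon_*$ shows that no $\varepsilon<\varepsilon_*$ is attainable when $\varepsilon_*^2\le2L\Delta$.

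**Comparison with prior work.** The two indistinguishable quadratics come from [1, 12], where they bound the final error. Coupling them to a hard function yields a bound on time. At $\sigma=0$, Theorem 1 matches (1).

Ruan et al. [14] establish tight asymptotic errors for robust distributed SGD under Assumption 1. Gaucher et al. [8] obtain faster strongly convex rates under it through inexact gradient oracles. The complexity lower bounds of [15] concern $B=0$ and do not involve $\gamma$.

## 5 Tight upper bounds with stochastic gradients

### 5.1 Convergence analysis of audited D-SGD

Let $\mathrm{clip}_\tau$ be the projection onto the centered Euclidean ball of radius $\tau$. Let $\mathrm{TM}$ be the coordinate-wise trimmed mean, which drops the $f$ largest and $f$ smallest values of each coordinate.

The algorithm has levels $0,\dots,J$ with doubling batch sizes. Level $J$ uses a batch large enough for the trimmed mean to be accurate. Each lower level keeps a probability vector $w^{(j)}$ over the workers, initially uniform, and trains it against the level above.

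> **Algorithm 1: Audited D-SGD**
>
> Set $\theta_0=0$ and $\theta_{k+1}=\theta_k-\frac1L\,\mathrm{Direction}(0,\theta_k)$ for $k<K$. Output a uniformly random one of $\theta_0,\dots,\theta_{K-1}$.
>
> **Procedure** $\mathrm{Direction}(j,\theta)$
> 1. Broadcast $\theta$ for $b_j$ rounds. Let $g_i$ be the average reply of worker $i$, and let $Y=\mathrm{TM}(g_1,\dots,g_n)$.
> 2. If $j=J$, return $\mathrm{clip}_y(Y)$.
> 3. Set $\tilde g_i=\mathrm{clip}_{\tau_j}(g_i)$, $\ \hat v=\mathrm{clip}_y\big(\sum_iw_i^{(j)}\tilde g_i\big)$ and $\omega=y/(y+a_j\|Y\|)$.
> 4. With probability $q_j\omega$, perform an *audit*: obtain $v'=\mathrm{Direction}(j+1,\theta)$, multiply each $w_i^{(j)}$ by $1+\eta_j\langle\tilde g_i,v'-\hat v\rangle$, and renormalize.
> 5. Return $\omega(\hat v+a_jY)$.

The parameters are
$$y=4\sqrt\gamma\,\varepsilon,\qquad \Sigma=\frac{\sigma^2}{n-2f}\Big(2f+\frac{24}{\beta\gamma}\Big),\qquad b_j=2^j\max\Big\{1,\Big\lceil\frac{48\sigma^2}{h\rho^2}\Big\rceil\Big\}.$$
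Let $J\ge0$ be the least integer with $\Sigma/b_J\le\rho^2/24$. For $j<J$, set
$$a_j=\frac{\beta\,2^{j-J}}{240J},\qquad \tau_j=\frac{12\,y\,h}{a_j\gamma f},\qquad \eta_j=\frac1{4y\tau_j},\qquad q_j=\begin{cases}1/(2J)&j=0,\\ 1/2&j\ge1.\end{cases}$$
Finally, set $K=\big\lceil 48L\Delta/\rho^2+2\cdot10^7J^32^J/(\beta^2\gamma)\big\rceil$. We have not optimized the constants.

Workers commit to their replies before learning whether these will be audited. The term $a_jY$ in step 5 compensates for clipping honest workers, whose dissimilarity is unbounded when $B>0$.

**Theorem 2.** *Let $\varepsilon>\varepsilon_*$ and $L\Delta\ge\varepsilon^2$. Algorithm 1, with its coins conditioned on a round budget as in Appendix C.4, achieves $\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|\le\varepsilon$ within $C(\mathcal T(\rho)+T_0)$ rounds, where*
$$T_0=\frac{\sigma^2}{\rho^2}\cdot\frac{f+(\beta\gamma)^{-1}}{n-2f}\cdot\frac{1}{\beta^2\gamma}\,\log^3\frac n{\beta\gamma}.$$

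### 5.2 Tightness of the result

The term $T_0$ does not involve $L\Delta$. Hence, for every $f$ below the breakdown point and every $\varepsilon>\varepsilon_*$, we have $T^*(\varepsilon)=\Theta(\mathcal T(\rho))$ with absolute constants once $L\Delta$ is large enough. Combining both theorems with Proposition 1 gives a quantitative version.

**Corollary 1.** *Let $f\le n/3$, $\varepsilon^2\ge2\varepsilon_*^2$ and $L\Delta\ge C\varepsilon^2$. Define*
$$M=\frac{L\Delta}{\gamma\varepsilon^2}+\frac{L\Delta\sigma^2}{n\gamma^2\varepsilon^4},\qquad S=\frac{(f+1/\gamma)\,\sigma^2}{n\gamma\varepsilon^2}.$$
*Then*
$$c\,(M+S)\le T^*(\varepsilon)\le C\Big(M+\frac S\gamma\log^3\frac n\gamma\Big).$$
*In particular, $T^*(\varepsilon)=\Theta(M)$ whenever $L\Delta/\varepsilon^2\ge(f+1/\gamma)\log^3(n/\gamma)$.*

**Comparison with prior work.** Shi et al. [15] prove that (2) is optimal for methods whose server uses only the outputs of a worst-case robust aggregator. Algorithm 1 lies outside that class. For $f\le n/3$, it improves the leading term of (2) by a factor of order $f$.

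With homogeneous data and almost surely bounded noise, Allen-Zhu et al. [3] obtain the factor $(f/n)^2+1/n$. Gorbunov et al. [9] recover the fault-free rate asymptotically through random checks, but their peers recompute one another's gradients on shared data. Our audits use no shared or trusted data.

The ingredients of Algorithm 1 have precedents. The weight update is the Prod rule [6], and learning from randomly requested labels follows [5]. Geometric batch levels were used against switching Byzantine workers in [7]. Lemma 5 was inspired by the unit energy gain of the LMS filter [10].

## 6 Conclusion and future work

To leading order, Byzantine workers affect non-convex stochastic learning only by replacing the target $\varepsilon^2$ with $\gamma\varepsilon^2-\kappa G^2$. This squares the slowdown of [1] and preserves the speedup in $n$.

We have not determined the additive term completely. Its bounds in Corollary 1 differ by $\gamma^{-1}\log^3(n/\gamma)$, and the gap widens as $\varepsilon\to\varepsilon_*$ or $f\to n/2$. We also do not know whether the speedup is attainable without private coins or without knowledge of the problem parameters.

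## Organization of the Appendix

Appendices A, B and C prove Proposition 1, Theorem 1 and Theorem 2, respectively. Auxiliary notation is local to each. The only external result used is Fact 1 in Appendix B.

## A Proof of Proposition 1

Assume $\sigma>0$ and set
$$g=\lfloor\gamma\min\{f,n-2f\}\rfloor,\quad f'=f-g,\quad \lambda=\min\{1,3\gamma\},\quad R=3\varepsilon,\quad p=\lambda^2R^2/\sigma^2.$$
Since $g+1\ge\max\{1,\gamma\min\{f,n-2f\}\}$ and $p\le81\gamma^2\varepsilon^2/\sigma^2$, it suffices to rule out a successful algorithm with $1\le T\le(g+1)/(4np)$. This inequality forces $p\le1$.

**The two scenarios.** Split the workers into groups $A_+,A_-$ of size $f'$ and a core of size $n-2f'$. Put $\mathcal L^\pm(s)=(Ls\mp R)^2/(2L)$, which satisfies Assumption 2. In scenario $\pm$, the Byzantine workers are $A_\mp$ and $g$ core workers. Honest core workers have loss $\lambda\mathcal L^\pm$, and workers in $A_\pm$ have loss $\lambda'\mathcal L^\pm$.

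If $\lambda=1$, take $\lambda'=1$, so that $V=0$. Otherwise $f'>0$, and we take $\lambda'=1+(1-\lambda)(h-f')/f'$. The honest average is then $\mathcal L^\pm$, and
$$V=(1-\lambda)^2\,\frac{h-f'}{f'}\,|\nabla\mathcal L^\pm|^2.$$
Assumption 1 holds with $G=0$ because
$$\frac{B^2f'}{h-f'}=(1-\gamma)\,\frac{f'}f\cdot\frac{n-2f}{n-2f+g}\ge(1-\gamma)^3\ge1-\lambda\ge(1-\lambda)^2.$$

**A common experiment.** Workers in $A_\pm$ reply $\lambda'(Ls\mp R)$. In round $t$, core worker $i$ replies $\lambda Ls-e_{it}\lambda R/p$. The labels $e_{it}$ are independent. They equal each of $+1$ and $-1$ with probability $p/(1+p)$, and equal $0$ otherwise.

Let $W_+$ be the set of core workers having a label $-1$ in the first $T$ rounds. Condition on $W_+$ and on the labels of its members. The remaining labels are then independent Bernoulli($p$) variables. The corresponding replies have mean $\lambda(Ls-R)$ and variance at most $\lambda^2R^2/p=\sigma^2$.

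If $|W_+|\le g$, the conditioned experiment is therefore an execution of scenario $+$, after padding $W_+$ to size $g$. Define $W_-$ symmetrically. The algorithm's guarantee gives
$$\mathbb E\big[|L\hat s\mp R|\,\mathbf 1\{|W_\pm|\le g\}\big]\le\varepsilon .$$
By Markov's inequality, $\Pr(|W_\pm|>g)\le nTp/(g+1)\le1/4$. Both sets thus have size at most $g$ with probability at least $1/2$. Adding the two guarantees and using $|L\hat s-R|+|L\hat s+R|\ge2R$ gives $R\le2\varepsilon$, a contradiction. ∎

## B Proof of Theorem 1: Lower Bound

### B.1 The two scenarios

Let $F:\mathbb R^d\to\mathbb R$ be $L$-smooth with $F(0)-\inf F\le\Delta/2$. Let $\hat g$ be an unbiased oracle for $\nabla F$ with variance at most $\sigma^2$. Set
$$k=\kappa B^2=1-\gamma,\qquad \nu=2\rho,\qquad R^2=\varepsilon_*^2+\frac{k\nu^2}{2\gamma}\le2\varepsilon^2 .$$

The function $u\mapsto\min\{1,(\|\nabla F(u)\|/\nu-2)_+\}$ is $(L/\nu)$-Lipschitz. Mollify it at radius $\nu/(2L)$ to obtain a smooth $\chi:\mathbb R^d\to[0,1]$ with $\|\nabla\chi\|\le L/\nu$. Then $\chi=0$ near every point with $\|\nabla F\|\le\nu$, and $\chi=1$ near every point with $\|\nabla F\|\ge4\nu$.

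For $\theta=(s,u)\in\mathbb R\times\mathbb R^d$, write $t=Ls-R$ and $R_u=\varepsilon_*+(R-\varepsilon_*)\chi(u)$. Define
$$\mathcal L^+(s,u)=\frac{t^2}{2L}+F(u),\qquad D(s,u)=\frac1L\Big(\gamma R_ut-\frac{kt^2}2\Big).$$

Split the workers into groups $A_+,A_-$ of size $f$ and a core of size $n-2f$.

- In scenario $+$, core workers have loss $\mathcal L^++D$, workers in $A_+$ have loss $\mathcal L^+-D/\kappa$, and $A_-$ is Byzantine.
- Scenario $-$ is obtained by replacing $s$ with $-s$ and exchanging $A_+$ with $A_-$.

Byzantine workers use the loss that they have in the other scenario. Every worker adds an independent copy of $(0,\hat g(u)-\nabla F(u))$ to its gradient.

The honest average is $\mathcal L^\pm$. Assumption 3 holds by construction, and Assumption 2 holds because $R^2\le L\Delta$.

**Lemma 1.** *Both scenarios satisfy Assumption 1.*

*Proof.* By symmetry, consider scenario $+$. There
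$$V=\frac{n-2f+f/\kappa^2}h\,\|\nabla D\|^2=\frac{\|\nabla D\|^2}\kappa.$$
We must therefore show that
$$\|\nabla D\|^2\le\kappa G^2+kt^2+k\|\nabla F\|^2.\tag{3}$$
Since $\gamma+k=1$,
$$(\partial_sD)^2=(\gamma R_u-kt)^2=\gamma R_u^2+kt^2-\gamma k(R_u+t)^2.\tag{4}$$
If $\|\nabla F(u)\|\le\nu$, then $R_u=\varepsilon_*$ and $\nabla_uD=0$, so (4) implies (3).

For the other points, note that
$$(R-\varepsilon_*)^2\le(R-\varepsilon_*)R\le R^2-\varepsilon_*^2=\frac{k\nu^2}{2\gamma}.$$
Together with $t^2\le2(R_u+t)^2+2R^2$, this gives
$$\|\nabla_uD\|^2\le\frac{\gamma^2(R-\varepsilon_*)^2t^2}{\nu^2}\le\gamma k(R_u+t)^2+\frac{k^2\nu^2}2 .$$
Adding (4) yields
$$\|\nabla D\|^2\le\gamma R^2+kt^2+\frac{k\nu^2}2=\kappa G^2+kt^2+k\nu^2.$$
This proves (3) when $\|\nabla F(u)\|>\nu$. ∎

### B.2 Reduction from fault-free optimization

At points where $\|\nabla F(u)\|\ge4\nu=8\rho$, the replies have the same form in both scenarios. The $u$-component of every reply is a fresh copy of $\hat g(u)$. The $s$-component is $\gamma Ls$ for the core, and is a known affine function of $s$ for each of $A_\pm$.

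Given a $T$-round robust algorithm, define its *simulation* by feeding it replies of this form at all points, and finally querying $\hat g$ at its output. The simulation accesses $F$ only through $nT+1$ oracle calls. If the oracle is exact, $T+1$ calls suffice.

**Lemma 2.** *If the robust algorithm achieves accuracy $\varepsilon$, then with probability at least $\beta/4$ its simulation queries a point with $\|\nabla F\|<8\rho$.*

*Proof.* Let $E$ be the event that no such point is queried. Run the simulation and the two scenarios with the same randomness. On $E$, the three executions coincide and have a common output $(s,u)$. By the triangle inequality,
$$\frac{\|\nabla\mathcal L^+(s,u)\|+\|\nabla\mathcal L^-(s,u)\|}2\ge\sqrt{R^2+\|\nabla F(u)\|^2}\ge\sqrt{R^2+\frac{\nu^2}2}=\varepsilon\sqrt{1+\beta}.$$
Taking expectations gives $\Pr(E)\le(1+\beta)^{-1/2}\le1-\beta/4$. ∎

### B.3 Final step

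We use the randomly rotated hard instance of Arjevani et al.

**Fact 1** ([4], Section 4). *There is an absolute constant $C_0$ with the following property. For every integer $N\ge1$, $p\in(0,1]$ and $\alpha\in(0,1)$, there is, in some dimension, a random $C_0$-smooth function $\hat F$ with $\hat F(0)-\inf\hat F\le C_0N$, together with an unbiased gradient oracle of variance at most $C_0(1-p)/p$. For every randomized algorithm, with probability at least $1-\alpha$, its first $(N-\log(2/\alpha))/(2p)$ queries all satisfy $\|\nabla\hat F\|\ge1/2$.*

Take
$$\ell=\frac{16C_0\rho}L,\qquad F(u)=\frac{L\ell^2}{C_0}\hat F(u/\ell),\qquad N=\Big\lfloor\frac{L\Delta}{512C_0^2\rho^2}\Big\rfloor,\qquad \alpha=\frac\beta8 .$$
Then $F$ is $L$-smooth, its initial gap is at most $\Delta/2$, and its gradients are $16\rho$ times those of $\hat F$. The rescaled oracle has variance at most $\sigma^2$ for both choices
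$$p=1\qquad\text{and}\qquad \frac1p=1+\frac{\sigma^2}{256C_0\rho^2}.$$

Since $L\Delta\ge C\varepsilon^2\ge C\rho^2/\beta$, a large enough $C$ ensures $N\ge32/\beta$, and hence $\log(2/\alpha)\le N/2$. Fact 1 and Lemma 2 then force the simulation to make more than $N/(4p)$ calls.

The first choice of $p$ gives $T+1>N/4$, so $T\ge N/8$. The second gives $nT+1>N/(4p)$, so $T\ge N/(8np)$. These are the two terms of Theorem 1. ∎

## C Proof of Theorem 2: Convergence Result

### C.1 Notation and the trimmed mean

Consider a call at a point $\theta$. Write $m=\nabla\mathcal L_{\mathcal H}(\theta)$, $x=\sqrt\gamma\|m\|$ and $r=\sqrt\gamma\,\varepsilon$, so that $y=4r$ and $\rho^2=\beta r^2$. The *progress* of a vector $v$ is
$$P(v)=2\langle m,v\rangle-\|v\|^2=\|m\|^2-\|v-m\|^2.$$
Smoothness gives
$$\mathcal L_{\mathcal H}(\theta-v/L)\le\mathcal L_{\mathcal H}(\theta)-\frac{P(v)}{2L}.\tag{5}$$

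We compare progress with
$$\psi=\Big(1-\frac\beta4\Big)(x^2-r^2)+\frac{\rho^2}2\qquad\text{and its tangent}\qquad \phi=2\Big(1-\frac\beta4\Big)r(x-r)+\frac{\rho^2}2.$$
These satisfy
$$\phi\le\psi,\qquad \phi\le2rx,\qquad \psi\ge\tfrac34x^2-r^2.\tag{6}$$
Assumption 1 and $\kappa G^2=r^2-\rho^2$ give
$$\|m\|^2-\kappa V\ge x^2-r^2+\rho^2,\qquad \gamma\kappa V\le x^2+r^2.\tag{7}$$

Below, $\operatorname{avg}$ denotes the average over $i\in\mathcal H$. The next lemma follows from a classical inequality for subsample means [13]. We include its proof because we need the exact constant.

**Lemma 3.** *With $\bar g=\operatorname{avg}g_i$, we have $\|\mathrm{TM}(g_1,\dots,g_n)-\bar g\|^2\le\kappa\operatorname{avg}\|g_i-\bar g\|^2$.*

*Proof.* It suffices to treat one coordinate. For $1\le l\le n-2f$, the $(l+f)$-th smallest input lies between the $l$-th and the $(l+f)$-th smallest honest inputs. The trimmed mean therefore lies between the means of two honest subsets of size $n-2f$. For any such subset $I$, Cauchy–Schwarz gives
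$$(\bar g_I-\bar g)^2\le\Big(\frac1{n-2f}-\frac1h\Big)\sum_{i\in\mathcal H}(g_i-\bar g)^2=\kappa\operatorname{avg}(g_i-\bar g)^2.\qquad∎$$

For honest $i$, put $z_i=g_i-\nabla\mathcal L_i(\theta)$. Define
$$\bar z=\operatorname{avg}z_i,\qquad Z=\operatorname{avg}\|z_i\|^2,\qquad \zeta=V^{-1/2}\operatorname{avg}\langle\nabla\mathcal L_i(\theta)-m,z_i\rangle,$$
with $\zeta=0$ if $V=0$, and let
$$\xi=2\kappa Z+\frac{24}{\beta\gamma}\big(\kappa\zeta^2+\|\bar z\|^2\big).$$
Conditionally on the past before a level-$j$ call, Assumption 3 gives $\mathbb EZ\le\sigma^2/b_j$ and $\mathbb E\zeta^2,\ \mathbb E\|\bar z\|^2\le\sigma^2/(hb_j)$. Since $(1+\kappa)/h=1/(n-2f)$,
$$\mathbb E\xi\le\Sigma/b_j.\tag{8}$$

**Lemma 4.** *For all Byzantine replies, $P(Y)\ge\psi-\xi$ and $P(\mathrm{clip}_y(Y))\ge\phi-\xi$.*

*Proof.* Let $t=\beta\gamma/12$. We have
$$\operatorname{avg}\|g_i-\bar g\|^2\le V+2\sqrt V\zeta+Z\le(1+t)V+\zeta^2/t+Z.$$
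As $\bar g=m+\bar z$, Young's inequality and Lemma 3 give
$$\|Y-m\|^2\le(1+t)\|Y-\bar g\|^2+\frac2t\|\bar z\|^2\le(1+3t)\kappa V+\xi.$$
By (7),
$$P(Y)\ge x^2-r^2+\rho^2-\frac\beta4(x^2+r^2)-\xi=\psi-\xi.$$

The second claim follows from (6) if $\|Y\|\le y$. Otherwise let $\lambda=y/\|Y\|<1$. Then
$$P(\lambda Y)=\lambda P(Y)+y^2/\lambda-y^2\ge\big[\lambda\psi+y^2/\lambda-y^2\big]-\xi .$$
If $\psi\le y^2$, the bracket equals $\psi+(1-\lambda)(y^2/\lambda-\psi)\ge\phi$. If $\psi>y^2$, the bracket is at least $2y\sqrt\psi-y^2\ge y\sqrt\psi$. In that case (6) gives $x^2\le4\psi$, so $y\sqrt\psi\ge2rx\ge\phi$. ∎

### C.2 One audit

Fix a level $j<J$ and omit its index. Since
$$1-\omega=a\omega\|Y\|/y,\tag{9}$$
the returned vector is a convex combination of $\hat v$ and a vector of norm $y$. Every call thus returns a vector of norm at most $y$. In an audit, $|\eta\langle\tilde g_i,v'-\hat v\rangle|\le1/2$, so the weights stay positive.

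Define the potential $\Phi=\operatorname{avg}\log\frac1{hw_i}$. It is nonnegative by Jensen's inequality, and its initial value is $\log(n/h)\le f/h$.

**Lemma 5.** *Let $\Phi'$ be the potential after an audit. Then*
$$P(v')-P(\hat v)\le\frac2\eta(\Phi-\Phi')+\mathcal E,\qquad \mathcal E:=\frac a2(x^2+r^2+\xi)+\|\bar z\|^2.$$

*Proof.* Let $e=v'-\hat v$, $g_w=\sum_{i=1}^nw_i\tilde g_i$ and $Q=\operatorname{avg}\|g_i\|^2$. Note that $\|e\|\le2y$. The updated weights are $w_i(1+\eta\langle\tilde g_i,e\rangle)/(1+\eta\langle g_w,e\rangle)$. Using $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$,
$$\Phi-\Phi'\ge\eta\langle\operatorname{avg}\tilde g_i-g_w,e\rangle-4\eta^2y^2Q .$$
Also $\|g_i-\tilde g_i\|=(\|g_i\|-\tau)_+\le\|g_i\|^2/(4\tau)$. With $\eta=1/(4y\tau)$, we obtain
$$\langle\bar g-g_w,e\rangle\le\frac{\Phi-\Phi'}\eta+\frac{3yQ}{2\tau}.$$

The vector $\hat v$ is the projection of $g_w$ onto a ball containing $v'$, so $\langle g_w-\hat v,e\rangle\le0$. Therefore
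$$\begin{aligned}P(v')-P(\hat v)&=2\langle m-\hat v,e\rangle-\|e\|^2\\&\le2\langle\bar g-g_w,e\rangle-2\langle\bar z,e\rangle-\|e\|^2\\&\le\frac2\eta(\Phi-\Phi')+\frac{3yQ}\tau+\|\bar z\|^2 .\end{aligned}$$

It remains to bound $Q\le2(1+B^2)\|m\|^2+2G^2+2Z$. The condition $\gamma>0$ is equivalent to $(1+B^2)f/h<1$, and $f/h\le\kappa$. Hence $\gamma(f/h)Q\le2(x^2+r^2+\xi)$. The claim follows from $3y/\tau=a\gamma f/(4h)$. ∎

### C.3 From one level to the next

Let $D_j$ be the expected sum of $\phi-P(v)$ over all level-$j$ calls, where $v$ is the returned vector. It is finite, because the iterates and the returned vectors are bounded. Let $\pi_j=q_0\cdots q_{j-1}$, so that $\pi_0=1$ and $\pi_j=2^{-j}/J$ for $j\ge1$. The expected number of level-$j$ calls is at most $\pi_jK$.

**Lemma 6.** *We have $D_J/\pi_J\le K\Sigma/b_J$ and, for $j<J$,*
$$\frac{D_j}{\pi_j}\le\frac{D_{j+1}}{\pi_{j+1}}+\frac{1536\,\varepsilon^2}{a_j\pi_{j+1}}+K\Big(10a_jr^2+\frac{2a_j\Sigma}{b_j}+\frac{\sigma^2}{hb_j}\Big).$$

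*Proof.* The first claim follows from Lemma 4 and (8).

For $j<J$, convexity gives $\|v\|^2\le\omega\|\hat v\|^2+(1-\omega)y^2$. Using (9),
$$P(v)-\phi\ge\omega\big(P(\hat v)-\phi\big)+a\omega\Big[P(Y)+\|Y\|^2-\|Y\|\Big(y+\frac\phi y\Big)\Big].$$
By (6), $\phi/y\le x/2$. Lemma 4 and (6) then bound the bracket from below by
$$\tfrac34x^2-r^2-\xi-\tfrac14(y+x/2)^2\ge\tfrac58x^2-9r^2-\xi .$$
Its positive multiple of $x^2$ absorbs the one in $\mathcal E$. With $A=\phi-P(\hat v)-\mathcal E$ and $\omega\le1$, we get
$$\phi-P(v)\le\omega A+10ar^2+2a\xi+\|\bar z\|^2.\tag{10}$$

Let $I$ indicate that the call is audited. Both $A$ and $\omega$ are determined before the audit coin is used, so $\mathbb E[IA]=q\,\mathbb E[\omega A]$. Lemma 5 gives, for every outcome,
$$IA\le I\big(\phi-P(v')\big)+\frac2\eta(\Phi-\Phi'),$$
where $\Phi'=\Phi$ if there is no audit.

Sum over all level-$j$ calls. Their audits are exactly the level-$(j+1)$ calls, made at the same points. The potential terms telescope to at most
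$$\frac2\eta\cdot\frac fh=\frac{96y^2}{a\gamma}=\frac{1536\,\varepsilon^2}a .$$
Thus $\mathbb E\sum\omega A\le(D_{j+1}+1536\,\varepsilon^2/a)/q$. Insert this into (10), apply (8) and the bound on $\mathbb E\|\bar z\|^2$, and divide by $\pi_j$. ∎

### C.4 Final step

**Accuracy.** By the choice of parameters, each of the following six quantities is at most $\rho^2/24$:
$$\frac\Sigma{b_J},\qquad \sum_{j<J}10a_jr^2,\qquad \sum_{j<J}\frac{2a_j\Sigma}{b_j},\qquad \sum_{j<J}\frac{\sigma^2}{hb_j},\qquad \frac{2L\Delta}K,$$
$$\frac1K\sum_{j<J}\frac{1536\,\varepsilon^2}{a_j\pi_{j+1}}=\frac{737280\,J^32^J\varepsilon^2}{\beta K}.$$
Summing Lemma 6 over the levels therefore gives $D_0+2L\Delta\le K\rho^2/4$.

By (5), the total progress of the $K$ level-$0$ calls is at most $2L\Delta$. Hence $\mathbb E\phi\le\rho^2/4$ at the random output. By the definition of $\phi$, this implies $\mathbb Ex\le r-\rho^2/(8r)$, that is,
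$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|\le(1-\beta/8)\,\varepsilon.\tag{11}$$

**A deterministic round budget.** If $J=0$, the algorithm uses $Kb_0$ rounds. Otherwise, draw independent uniform variables $U_{k,j}\in[0,1]$, and audit level $j$ of step $k$ when $U_{k,j}\le q_j\omega$. Step $k$ then uses at most
$$X_k=\sum_{j=0}^Jb_j\prod_{l<j}\mathbf 1\{U_{k,l}\le q_l\}$$
rounds. The $X_k$ are independent, have mean $2b_0$, and are at most $2^{J+1}b_0$. Chebyshev's inequality gives
$$\Pr\Big(\sum_kX_k>4Kb_0\Big)\le\frac{2^J}K\le\frac\beta8 .$$

The server draws its private table $(U_{k,j})$ conditioned on $\sum_kX_k\le4Kb_0$. For any Byzantine strategy, this multiplies the expectation of a nonnegative variable by at most $(1-\beta/8)^{-1}$. By (11), the accuracy is at most $\varepsilon$.

**Number of rounds.** If $J\ge1$, its minimality gives $2^Jb_0=b_J\le48\Sigma/\rho^2$. Hence $2^J\le h\Sigma/\sigma^2$, and $J=O(\log\frac n{\beta\gamma})$. Using $L\Delta\ge\rho^2$ and $h>n/2$, we conclude for every $J\ge0$ that
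$$4Kb_0\le C\,\frac{L\Delta}{\rho^2}\Big(1+\frac{\sigma^2}{n\rho^2}\Big)+C\,\frac{J^3\Sigma}{\beta^2\gamma\rho^2}=O\big(\mathcal T(\rho)+T_0\big).\qquad∎$$
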